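# Tight Throughput Bounds for Combined Posting and Pricing on Layer 2 Blockchains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Crapis and Moallemi model a Layer 2 (L2) operator that maximizes throughput subject to budget balance and congestion control, and they identify the best flat fee. We determine how far an arbitrary posting and pricing mechanism can improve on that fee in the worst case. We assume linear demand, stationary nonnegative Layer 1 (L1) gas prices, and long-run average costs. (1) With i.i.d. gas prices, whenever their break-even fee exists, no mechanism achieves more than $9/8$ times its throughput. This is tight even at a constant gas price. (2) Under their sufficient condition for the break-even fee to exist, we characterize the exact worst-case ratio for every distribution of the one-block gas price forecast. For nonnegative AR(1) prices with mean-reversion rate $0<\theta\le 4\sqrt5-8$, the worst case is $1+\sqrt{1-\theta}$. (3) That condition is sharp: if it is relaxed by any constant factor, the worst-case ratio is infinite. The characterization extends to concave and log-concave demand.

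## 1 Introduction

A rollup collects fees from its users and spends them on posting batches to L1. The fee determines how quickly the queue fills, and the posting rule determines how much money the fee must raise. Wang, Crapis and Moallemi [12] brought both decisions into one model. They compute a break-even fee $f^*$ and a congestion fee $p^*$, recommend $\max(f^*,p^*)$ as the throughput-maximizing choice, and give an adaptive scheme for locating it.

This recommendation is optimal among *flat* fees, which are the same in every block. Two features of the model suggest that a varying fee could do better:

1. **Shared Posting Costs:** A transaction that joins a batch about to leave is cheaper to serve than one that opens a new batch. A flat fee charges both the same amount.
2. **Predictable Gas Prices:** Under mean reversion, an expensive block signals more expensive blocks. A flat fee admits transactions at the same rate throughout.

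We ask how much throughput these features can be worth. The competing mechanism may know all parameters, use the whole history, randomize, and coordinate fees with posting. Under the existence condition of [12], the flat fee serves at least half of the potential demand, so a factor of $2$ is immediate. We know of no earlier bound below $2$ in this model, and no earlier example of a gap.

Throughout, gas prices are stationary and nonnegative, and costs are long-run averages. Demand is linear unless stated otherwise. We prove the following.

1. **A Cost Bound for Every Mechanism:** We bound the cost of any mechanism from below using the optimal cost of a single flat fee (Theorem 1). This reduces the control problem to an optimization over one random variable.
2. **Exact Worst-Case Ratios:** Under the existence condition of [12], the reduction loses nothing in the worst case, for every law of the gas price forecast (Theorem 2). The same holds for concave and log-concave demand (Theorem 5).
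3. **Closed Forms:** With i.i.d. prices the ratio is $9/8$, and it suffices that $f^*$ exists (Theorem 3). With nonnegative AR(1) prices, the existence condition and $\theta\le4\sqrt5-8\approx0.944$, it is $1+\sqrt{1-\theta}$ (Theorem 4).
4. **Sharpness of the Existence Condition:** Arbitrarily close to this condition are instances in which no flat fee can serve anyone without a loss, while two alternating fees serve $5/16$ of the potential demand (Theorem 6).

Section 2 sets out the model. Section 3 gives the cost bound, and Section 4 turns it into throughput bounds. Section 5 constructs the matching instances. The longer proofs are in Appendix A.

### 1.1 Literature Review

Mamageishvili and Felten [8] and Bar-On and Mansour [2] study when a rollup should post, with demand that does not respond to fees. Our closest predecessor is [12]. We take from it the model, the benchmark, and the observations that the cost-to-go is concave in the queue length and that batches are all-or-nothing. We rederive these in the form we need. Pavloff and Oshitani [9] have since found the optimal trade-off between fee smoothness and tracking a target balance. Their analysis fixes demand and posting times, so throughput does not vary. Anchuri and Mamageishvili [1] estimate a small fee elasticity on Arbitrum, although for gas per transaction rather than for the arrival rate that enters our bounds.

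Operations research offers constant-factor guarantees for static prices in loss systems [4], queues [3] and road tolling [7]. The nearest in cost structure is the work of Elmachtoub, Sheth and Zhou [6], who give bi-criteria guarantees for joint pricing and inventory control. A guarantee that lets cost rise or revenue fall does not preserve budget balance, so it does not answer our question. Several of our ingredients are classical. Prices that vary within a replenishment cycle appear in Rajan, Rakesh and Steinberg [11]. Pricing with a multiplier on a break-even constraint goes back to Boiteux [5]. Telescoping a value function along another policy's trajectory is standard in dynamic programming [10].

## 2 Model

We follow [12], except that the fee may change in every block. Two further conventions are flagged below.

**Queue Dynamics.** At L1 block $t=0,1,\dots$ the sequencer posts $S_t\in\{0,\dots,Q_t\}$ transactions, after which $A_t$ new ones arrive:
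$$Q_{t+1}=Q_t-S_t+A_t,\qquad Q_0=0.$$

**L1 Gas Price Dynamics.** The sequencer observes an exogenous stationary Markov chain $W_t$ on a standard Borel space. The gas price is $P_t=P(W_t)\ge0$, with mean $\mu\in(0,\infty)$. The state may contain past prices and side information. The normalized *forecast* is
$$F_t=F(W_t)=\mathbb E[P_{t+1}\mid W_t]/\mu .$$
It has mean one, and we write $\varphi$ for its law. In the *i.i.d. case* the states $W_t$ are independent, so $F_t\equiv1$.

The price process of [12] is
$$P_{t+1}=\theta\mu+(1-\theta)P_t+\sigma\omega_t \tag{1}$$
with Gaussian $\omega_t$, which can become negative. Our first convention excludes negative prices. It covers the Gaussian process clipped at zero, and it covers (1) with any centered i.i.d. innovations that keep the price nonnegative.

**Cost Structure.** For constants $a>0$ and $b_0,b_1\ge0$, block $t$ costs
$$c_t=a(Q_t-S_t)+B(S_t)P_t,\qquad B(s)=(b_0+b_1s)\mathbf 1_{\{s>0\}}.$$

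**Arrival Rate.** Each block brings an independent Poisson$(\lambda_0)$ number of potential users. A fee $g\in[0,\lambda_0/k]$ thins them to a Poisson number with mean $\lambda(g)=\lambda_0-kg$. We treat the rate $x_t=\lambda(g_t)$ as the decision. The expected revenue at rate $x$ is
$$R(x)=x(\lambda_0-x)/k.$$

**Objective Function.** A *mechanism* chooses $(S_t,x_t)$ from the history, including $W_t$ and $Q_t$, and from its own randomness. Fix a target rate $\bar\lambda\in[\lambda_0/2,\lambda_0]$, as in [12]. A mechanism is *feasible* if it meets budget balance and congestion control:
$$\liminf_{n\to\infty}\frac1n\sum_{t<n}\mathbb E[R(x_t)-c_t]\ge0,\qquad \limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E[x_t]\le\bar\lambda .$$
Its *throughput* is $\liminf_n\frac1n\sum_{t<n}\mathbb E[x_t]$. Let $\mathrm{OPT}$ be the supremum of throughput over feasible mechanisms. Let $\mathrm{FLAT}$ be the supremum over those whose rate is a deterministic constant, with posting unrestricted.

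Our second convention is implicit here: the flat fee is paired with a posting rule of least long-run average cost. In [12] the rule is defined by a discounted objective, but the pricing analysis (their Properties 1 and 3) treats it as minimizing stationary cost. Our upper bounds use that reading. Our examples beat flat fees under every posting rule.

**Load Condition.** Let $K=(b_0+b_1\lambda_0)\mu$. For $\varepsilon\in(0,1]$, let $y_\varepsilon=\lambda_0/(1+\varepsilon)$, the rate at which demand has elasticity $\varepsilon$. An instance satisfies $L(\varepsilon)$ if
$$K\le R(y_\varepsilon)=\frac{\varepsilon}{(1+\varepsilon)^2}\cdot\frac{\lambda_0^2}{k}.$$
The weakest of these conditions, $L(1)$, reads $(b_0+b_1\lambda_0)\mu\le\lambda_0^2/(4k)$. It is exactly the existence condition of [12, Theorem 2].

## 3 Optimal Posting Cost

Nothing in this section depends on the shape of the demand curve. Define
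$$\Gamma_n=\sum_{t<n}c_t+B(Q_n)P_n,$$
the cost of running for $n$ blocks and then emptying the queue. Let $v_n(y)$ be the least value of $\mathbb E[\Gamma_n]$ at the flat rate $y$, and put $C(y)=\inf_{n\ge1}v_n(y)/n$.

A general mechanism need not have a steady state, so we inspect it at a random block. Let $T_m$ be independent of everything else, with $\Pr(T_m=t)$ proportional to $m-t$ for $0\le t<m$. Given a reference rate $y$, write
$$\hat c_m=c_{T_m},\qquad \hat F_m=F_{T_m},\qquad \hat Z_m=x_{T_m}/y .$$
By stationarity, $\hat F_m$ has law $\varphi$.

**Theorem 1. Cost Comparison.** *Fix $y\in(0,\lambda_0]$ and any mechanism with $\sum_{t<n}\mathbb E[c_t]=O(n)$. As $m\to\infty$,*
$$\mathbb E[\hat c_m]\ \ge\ C(y)-K\,\mathbb E\big[\hat F_m(1-\hat Z_m)_+\big]-o(1). \tag{2}$$
*In the i.i.d. case,*
$$\mathbb E[\hat c_m]\ \ge\ C(y)\,\mathbb E\big[\min(1,\hat Z_m)\big]-o(1). \tag{3}$$

*Proof.* See Appendix A. ∎

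Inequality (3) has a simple reading. However a mechanism times its fees and batches, it pays at least the flat fee's cost per transaction, $C(y)/y$, on the first $y$ units of arrival rate in every block.

**Property 1.** *$C(y)$ is the minimum of $\limsup_n\frac1n\sum_{t<n}\mathbb E[c_t]$ over posting rules at the flat rate $y$. On $(0,\lambda_0]$, $C$ is continuous, nondecreasing and at most $K$, and $C(y)/y$ is nonincreasing.*

*Proof.* See Appendix A. ∎

## 4 Layer 2 Pricing

**Best Flat Fee.** We first recover the benchmark of [12].

**Property 2.** *The equation $R(y)=C(y)$ has a root $y^*\in[\lambda_0/2,\lambda_0]$ if and only if $C(\lambda_0/2)\le R(\lambda_0/2)$. The root is then unique, and $\mathrm{FLAT}=\min(y^*,\bar\lambda)$. Under $L(\varepsilon)$, the root exists and $y^*\ge y_\varepsilon$.*

*Proof.* By Property 1, a flat rate $y$ can balance the budget exactly when $R(y)\ge C(y)$. On $[\lambda_0/2,\lambda_0]$ the function $R-C$ is continuous and strictly decreasing, and it is nonpositive at $\lambda_0$. Under $L(\varepsilon)$ we have $C(y_\varepsilon)\le K\le R(y_\varepsilon)$. ∎

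In the notation of [12], $y^*=\lambda(f^*)$ and $\bar\lambda=\lambda(p^*)$. Thus $\mathrm{FLAT}$ is the throughput of the fee $\max(f^*,p^*)$.

### 4.1 Worst-Case Throughput Ratio

**Revenue Profiles.** Measuring rate and revenue relative to $y_\varepsilon$ gives the profile
$$r_\varepsilon(z)=\frac{R(y_\varepsilon z)}{R(y_\varepsilon)}=\frac{z(1+\varepsilon-z)}{\varepsilon},\qquad 0\le z\le1+\varepsilon .$$
For nonlinear demand we also use $r_{\exp}(z)=z(1-\ln z)$ on $[0,e]$. For any of these profiles $r$, with domain $[0,\bar z]$, define
$$\rho(r,\varphi)=\sup\Big\{\mathbb E[Z]\ :\ F\sim\varphi,\ \ 0\le Z\le\bar z,\ \ \mathbb E\big[r(Z)-F\min(1,Z)\big]\ge0\Big\}. \tag{4}$$
The supremum is over joint laws of $(F,Z)$. We call the last expectation the *slack* of the pair. Taking $Z\equiv1$ shows that $\rho\ge1$.

**Theorem 2. Exact Ratio.** *Fix $\varepsilon\in(0,1]$ and a law $\varphi$ on $[0,\infty)$ with mean one. Over all linear-demand instances that satisfy $L(\varepsilon)$ and have forecast law $\varphi$,*
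$$\sup\ \mathrm{OPT}/\mathrm{FLAT}=\rho(r_\varepsilon,\varphi).$$

*Proof.* See Appendix A. ∎

The worst case therefore depends on the price process only through its one-block forecast. Information about later blocks cannot raise it.

**Proposition 1.** *If $\varphi$ has finite standard deviation $\chi$, then*
$$\rho(r_\varepsilon,\varphi)\le1+\frac{\varepsilon^2(1+\chi)^3}{8(2-\varepsilon+\varepsilon\chi)},$$
*with equality when $\chi=0$. In particular, $\rho(r_1,\varphi)\le1+(1+\chi)^2/8$.*

*Proof.* See Appendix A. ∎

### 4.2 Analysis

The convergence theorem of [12] assumes i.i.d. prices. In that setting we can drop the load condition, which admits fixed costs so large that posting in every block is unaffordable.

**Theorem 3. Independent Gas Prices.** *Consider linear demand in the i.i.d. case. If $y^*$ exists, let $\varepsilon=(\lambda_0-y^*)/y^*\in[0,1]$ be the elasticity at the break-even fee. Then*
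$$\mathrm{OPT}\le\Big(1+\frac{\varepsilon^2}{8(2-\varepsilon)}\Big)\mathrm{FLAT}\le\frac98\,\mathrm{FLAT}.$$
*For each $\varepsilon\in(0,1]$, the first factor is the best possible over i.i.d. instances with break-even elasticity at most $\varepsilon$. If $y^*$ does not exist, then $\mathrm{OPT}\le9\lambda_0/16$.*

*Proof.* See Appendix A. ∎

Persistent prices can make the gap much larger.

**Theorem 4. Mean-Reverting Gas Prices.** *Fix $0<\theta\le4\sqrt5-8$. Consider linear-demand instances satisfying $L(1)$ in which $W_t=P_t\ge0$ follows (1) with centered i.i.d. innovations of any law. Over these instances,*
$$\sup\ \mathrm{OPT}/\mathrm{FLAT}=1+\sqrt{1-\theta}.$$

*Proof.* See Appendix A. ∎

**General Demand.** Now let the fee $g(x)$ that induces rate $x\in(0,\lambda_0]$ be continuous and strictly decreasing, with $g(\lambda_0)=0$. Put $R(x)=xg(x)$, and allow the rate $0$ with $R(0)=0$. Demand is *concave* if $g$ is concave in $x$, and *log-concave* if $g$ is concave in $\ln x$. The second class contains the first and corresponds to valuations with a monotone hazard rate. In both classes $R$ has a unique maximizer $x^\circ$, which takes the place of $\lambda_0/2$.

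**Theorem 5. Concave and Log-Concave Demand.** *Consider instances with forecast law $\varphi$, $K\le R(x^\circ)$ and $\bar\lambda\in[x^\circ,\lambda_0]$. The supremum of $\mathrm{OPT}/\mathrm{FLAT}$ is $\rho(r_1,\varphi)$ over concave demand and $\rho(r_{\exp},\varphi)$ over log-concave demand. In the i.i.d. case the two suprema are*
$$\frac98\qquad\text{and}\qquad\frac1{(e-1)\ln\frac e{e-1}}\approx1.269 .$$

*Proof.* See Appendix A. ∎

## 5 Worst-Case Instances

All instances below have $b_1=0$, $\mu=1$ and $\bar\lambda=\lambda_0$. They are indexed by a market size $N\to\infty$.

### 5.1 Constant Gas Price

Here $P_t\equiv1$, which is the process of [12] with $\sigma=0$, and $\lambda(g)=N(1-g)$.

**A Four-Block Cycle Attains 9/8.** Let $b_0=N/4$ and $a=1/2$, so that $L(1)$ holds with equality. Each block either posts or delays the latest arrivals, so $c_{t+1}\ge\min(N/4,A_t/2)$. Hence $C(N/2)\ge N/4-\sqrt N$. Since
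$$N/4-(y^*-N/2)^2/N=R(y^*)=C(y^*)\ge C(N/2),$$
we obtain $\mathrm{FLAT}\le N/2+N^{3/4}$.

Now charge the fees $\frac58,\frac38,\frac38,\frac38$ in rotation. Hold the arrivals that paid $\frac58$ for one block, and post everything in the other three blocks. Each block earns $15N/64$ in expectation, so a cycle earns $15N/16$. A cycle costs at most $3N/4$ in posting and $3N/16$ in expected delay, so the budget balances. The throughput is
$$\tfrac14\big(\tfrac38+3\cdot\tfrac58\big)N=\tfrac9{16}N .$$

**Beyond the Load Condition.** In [12], condition $L(1)$ is only claimed to be sufficient. It is in fact the exact limit of any multiplicative guarantee stated in terms of $K$.

**Theorem 6. Sharpness of the Load Condition.** *For every $\eta\in(1,17/16]$ there is an instance with linear demand, a constant gas price and $K=\eta\lambda_0^2/(4k)$, in which $\mathrm{FLAT}=0$ and $\mathrm{OPT}\ge5\lambda_0/16$.*

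*Proof.* See Appendix A. ∎

### 5.2 Gas Price Spikes

**Parameters Setup.** Given a profile $r$, choose demand so that $R(x)=Nr(x/N)$. This means $\lambda(g)=N(1+\varepsilon-\varepsilon g)$ for $r_\varepsilon$, and $\lambda(g)=Ne^{1-g}$ for $r_{\exp}$. Set $a=b_0=N$. Then $K=N=R(N)$, so the relevant load condition holds with equality.

**Isolated Spikes.** Let $F_t\sim\varphi$ and $U_t\sim\mathrm{Unif}[0,1]$, for $t\ge-1$, all be independent. Put
$$P_{t+1}=\max(N,F_t)\,\mathbf 1_{\{U_t\le F_t/N\}},\qquad W_t=(F_t,P_t).$$
The forecast is $F_t$. When $\varphi$ is the point mass at one, this is an i.i.d. instance.

**Decaying Spikes.** For $\theta\in(0,1)$, let $W_t=P_t$ be the stationary solution of $P_{t+1}=(1-\theta)P_t+\xi_t$. Here the $\xi_t$ are i.i.d., equal to $\theta N$ with probability $1/N$ and to zero otherwise. This has the form (1), and $0\le P_t\le N$.

**Proposition 2.** *In both families, $\mathrm{FLAT}/N\to1$. With isolated spikes, $\liminf\mathrm{OPT}/N\ge\rho(r,\varphi)$. With decaying spikes and $r=r_1$, $\liminf\mathrm{OPT}/N\ge1+\sqrt{1-\theta}$.*

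*Proof.* See Appendix A. ∎

### 5.3 Calibrated Values

The calibration in [12] has $\theta=0.1$, for which Theorem 4 gives about $1.949$. Approaching this value requires much more volatility than their Gaussian process has. Its standard deviation is just under half its mean, and neither clipping at zero nor conditioning increases this proportion. Hence $\chi\le1/2$, and under $L(1)$ Proposition 1 bounds the ratio by $41/32$. Real posting costs can be far more volatile: those modeled in [9] from Ethereum data reach 417 times their mean.

The typical fee in [12] is one third of the fee at which demand vanishes. If that fee breaks even and prices are i.i.d., Theorem 3 applies with $\varepsilon=1/2$. No mechanism can then raise throughput by more than $1/48$, or about $2.1\%$.

## 6 Conclusion

With linear demand and i.i.d. gas prices, the fee recommended in [12], when it exists, secures at least $8/9$ of the best feasible throughput, and this constant is tight. With persistent spikes it can lose almost half, and just beyond the load condition it can lose everything.

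Two questions remain open. We have not determined the worst case within the AR(1) family for $4\sqrt5-8<\theta<1$, where Theorem 2 gives only an upper bound. Our cost comparison also relies on posting costs being concave in the batch size, which fails when data is bought in whole blobs.

## A Proofs

**Proof of Theorem 1.** We prove a finite-horizon inequality and then show that the final posting is negligible on average.

**Lemma 1.** *Fix $y\in(0,\lambda_0]$ and write $v_n=v_n(y)$, with $v_0=0$. There are functions $D_n(w)$, $n\ge1$, with*
$$0\le D_n(w)\le KF(w),\qquad \mathbb E[D_n(W_0)]=v_n-v_{n-1},$$
*such that every mechanism satisfies*
$$\mathbb E[\Gamma_n]\ \ge\ v_n-\sum_{t<n}\mathbb E\big[D_{n-t}(W_t)(1-x_t/y)_+\big]\ =\ \sum_{t<n}\mathbb E\big[D_{n-t}(W_t)\min(1,x_t/y)\big]. \tag{5}$$
*In the i.i.d. case each $D_n$ is constant.*

*Proof.* Let $\Pi_x$ be an independent Poisson$(x)$ variable. The dynamic program for the flat rate $y$ starts from $V_0(q,w)=B(q)P(w)$ and continues with
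$$\Phi_n(q,x,w)=\mathbb E\big[V_{n-1}(q+\Pi_x,W_1)\mid W_0=w\big],$$
$$V_n(q,w)=\min_{0\le s\le q}\big\{a(q-s)+B(s)P(w)+\Phi_n(q-s,y,w)\big\}.$$
Thus $v_n=\mathbb E[V_n(0,W_0)]$. Posting everything in every block shows that
$$0\le V_n(q,w)\le B(q)P(w)+\frac K\mu\sum_{j=1}^n\mathbb E[P_j\mid W_0=w].$$
These bounds are finite outside a null set of states, which we discard. Under any mechanism, $Q_t$ is at most the number of potential users so far, which is independent of the L1 chain. All expectations below are therefore finite.

First, $V_n(\cdot,w)$ is nondecreasing and concave on the nonnegative integers. This holds for $n=0$ because $B$ has both properties. If it holds for $n-1$, it holds for $\Phi_n(\cdot,x,w)$. The expression being minimized is then concave in $s$, so its minimum is at an endpoint:
$$V_n(q,w)=\min\big\{aq+\Phi_n(q,y,w),\ B(q)P(w)+\Phi_n(0,y,w)\big\}.$$
This is a minimum of two nondecreasing concave functions, which completes the induction. We also read off that $V_n(0,w)=\Phi_n(0,y,w)$ for $n\ge1$, and that $V_n(q,w)-V_n(0,w)\le B(q)P(w)$ for $n\ge0$.

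Second, define
$$D_n(w)=\Phi_n(0,y,w)-\Phi_n(0,0,w).$$
The last bound gives $0\le D_n(w)\le\mathbb E[B(\Pi_y)]\,\mu F(w)\le KF(w)$. Moreover
$$D_n(w)=V_n(0,w)-\mathbb E[V_{n-1}(0,W_1)\mid W_0=w],$$
so stationarity gives $\mathbb E[D_n(W_0)]=v_n-v_{n-1}$. In the i.i.d. case $\Phi_n$, and hence $D_n$, does not depend on $w$.

Third, we claim that for all $q$ and $x$,
$$\Phi_n(q,y,w)-\Phi_n(q,x,w)\le D_n(w)(1-x/y)_+ . \tag{6}$$
For a function $h$ of at most linear growth, $\frac d{dx}\mathbb E[h(\Pi_x)]=\mathbb E[h(\Pi_x+1)-h(\Pi_x)]$. Applying this twice shows that $\Phi_n$ is nondecreasing and concave in $x$. Monotonicity gives (6) for $x\ge y$. For $x<y$, concavity in $x$ bounds the left side by
$$(1-x/y)\big(\Phi_n(q,y,w)-\Phi_n(q,0,w)\big).$$
Concavity in the queue length gives $V_{n-1}(q+j,\cdot)-V_{n-1}(q,\cdot)\le V_{n-1}(j,\cdot)-V_{n-1}(0,\cdot)$ for every $j\ge0$. So the second factor is at most $D_n(w)$, and (6) follows.

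Finally, take any mechanism, and let $\mathcal H_t$ be its history including the decisions at block $t$. By (6) and the definition of $V_{n-t}$,
$$\begin{aligned}
c_t+\mathbb E[V_{n-t-1}(Q_{t+1},W_{t+1})\mid\mathcal H_t]&=c_t+\Phi_{n-t}(Q_t-S_t,x_t,W_t)\\
&\ge V_{n-t}(Q_t,W_t)-D_{n-t}(W_t)(1-x_t/y)_+ .
\end{aligned}$$
Taking expectations and summing over $t<n$ gives the inequality in (5). The equality holds because $\sum_{t<n}\mathbb E[D_{n-t}(W_t)]=v_n$. ∎

**Lemma 2.** *If $\sum_{t<n}\mathbb E[c_t]=O(n)$, then $\sum_{n=1}^m\mathbb E[B(Q_n)P_n]=o(m^2)$.*

*Proof.* Since $\mathbb E[Q_{t+1}]\le\mathbb E[c_t]/a+\lambda_0$, we have $\sum_{n\le m}\mathbb E[Q_n]=O(m)$. Fix $M>0$. On the event $P_n>M$, bound $Q_n$ by the number of potential users so far. This gives
$$\mathbb E[Q_nP_n]\le M\,\mathbb E[Q_n]+n\lambda_0\,\mathbb E[P_0\mathbf 1_{\{P_0>M\}}].$$
As $B(q)\le b_0+b_1q$,
$$\limsup_{m\to\infty}\frac1{m^2}\sum_{n=1}^m\mathbb E[B(Q_n)P_n]\le b_1\lambda_0\,\mathbb E[P_0\mathbf 1_{\{P_0>M\}}].$$
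The right side tends to zero as $M\to\infty$. ∎

We return to the theorem. Put $\Delta_m=m(m+1)/2$. For any integrable sequence $u_t$ independent of $T_m$,
$$\mathbb E[u_{T_m}]=\frac1{\Delta_m}\sum_{n=1}^m\sum_{t<n}\mathbb E[u_t]. \tag{7}$$
Lemma 2 therefore gives $\Delta_m^{-1}\sum_{n\le m}\mathbb E[\Gamma_n]=\mathbb E[\hat c_m]+o(1)$. To obtain (2), sum the first form of (5) over $n\le m$, using $v_n\ge nC(y)$ and $D_{n-t}(W_t)\le KF_t$.

In the i.i.d. case, $D_j=v_j-v_{j-1}$. Write $\alpha_t=\mathbb E[\min(1,x_t/y)]$. The second form of (5) gives
$$\sum_{n=1}^m\mathbb E[\Gamma_n]\ \ge\ \sum_{t<m}\alpha_t\sum_{n=t+1}^mD_{n-t}\ =\ \sum_{t<m}\alpha_tv_{m-t}\ \ge\ C(y)\sum_{t<m}(m-t)\alpha_t .$$
Dividing by $\Delta_m$ yields (3). ∎

**Proof of Property 1.** An optimal $n$-block plan ends with an empty queue and an L1 state that has the stationary law. It can be followed by an optimal $j$-block plan, so $v_{n+j}\le v_n+v_j$. By Fekete's subadditivity lemma, $v_n/n\to C(y)$.

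Running the optimal plans of lengths $1,2,3,\dots$ in succession then gives long-run average cost $C(y)$. No rule does better. Indeed, (2) with $x_t\equiv y$ gives $\liminf\mathbb E[\hat c_m]\ge C(y)$ for any rule of finite average cost, and by (7), $\limsup\mathbb E[\hat c_m]$ is at most that average cost.

Clearly $C(y)\le v_1(y)\le K$. Applying (5) to the flat rate $x$ gives $v_n(x)\ge\min(1,x/y)v_n(y)$, and hence
$$C(x)\ge\min(1,x/y)\,C(y).$$
So $C$ is nondecreasing and $C(y)/y$ is nonincreasing. Together these imply continuity on $(0,\lambda_0]$. ∎

**Two Facts Used Below.** A feasible mechanism meets the hypothesis of Theorem 1, because $R$ is bounded. By (7), expectations at $T_m$ are averages of the first $m$ time averages, with weights proportional to $n$. If the throughput is $\Lambda$, it follows that
$$\liminf_m\ y\,\mathbb E[\hat Z_m]\ge\Lambda,\qquad \mathbb E[R(y\hat Z_m)]\ge\mathbb E[\hat c_m]-o(1). \tag{8}$$
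We also need the program (4) to be stable under small errors.

**Lemma 3.** *Suppose pairs $(\hat F_m,\hat Z_m)$, with $\hat F_m\sim\varphi$ and $\hat Z_m\in[0,\bar z]$, have slack at least $-o(1)$. Then $\limsup\mathbb E[\hat Z_m]\le\rho(r,\varphi)$. Moreover, the supremum in (4) is unchanged if the slack is required to be positive.*

*Proof.* For every profile, the constant $Z\equiv1/2$ has slack $\beta=r(1/2)-1/2>0$. Given a pair with slack at least $-\delta$, replace $Z$ by $1/2$ independently with probability $\delta/(\delta+\beta)$. The new pair has nonnegative slack, so $\mathbb E[Z]\le(1+\delta/\beta)\rho$. This proves the first claim. For the second, make the same replacement in a feasible pair with an arbitrarily small probability. ∎

**Proof of Theorem 2.** The lower bound is Proposition 2, whose proof does not use this theorem.

For the upper bound, take a feasible mechanism with throughput $\Lambda$, and put $y=y^*\ge y_\varepsilon$. Since $\Lambda\le\bar\lambda$ and $\rho\ge1$, it suffices to show $\Lambda\le\rho y$. We may assume $\Lambda>y$, so that $\mathbb E[\hat Z_m]\ge1$ for large $m$. Also $\hat Z_m\le\lambda_0/y\le1+\varepsilon$.

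Combining (2), (8) and $C(y)=R(y)$ gives
$$\mathbb E\big[R(y)-R(y\hat Z_m)\big]\le K\,\mathbb E\big[\hat F_m(1-\hat Z_m)_+\big]+o(1). \tag{9}$$
The left side equals
$$\frac{y(2y-\lambda_0)}k\,\mathbb E[\hat Z_m-1]+\frac{y^2}k\,\mathbb E\big[(\hat Z_m-1)^2\big].$$
Both expectations are nonnegative, and both coefficients increase with $y$ for $y\ge\lambda_0/2$. Replacing $y$ by $y_\varepsilon$ in the coefficients shows that the left side is at least $R(y_\varepsilon)\big(1-\mathbb E[r_\varepsilon(\hat Z_m)]\big)$. Since $K\le R(y_\varepsilon)$ and $\mathbb E[\hat F_m]=1$,
$$\mathbb E[r_\varepsilon(\hat Z_m)]\ \ge\ 1-\mathbb E\big[\hat F_m(1-\hat Z_m)_+\big]-o(1)\ =\ \mathbb E\big[\hat F_m\min(1,\hat Z_m)\big]-o(1).$$
Lemma 3 and (8) now give $\Lambda\le\rho(r_\varepsilon,\varphi)\,y$. ∎

**Proof of Proposition 1.** For $\tau\ge1$, put $u=2+\varepsilon\tau/2$ and $\nu=1-\varepsilon+\varepsilon\tau/2>0$. For all $z,f\ge0$,
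$$\begin{aligned}
\varepsilon\big(r_\varepsilon(z)-f\min(1,z)\big)+\nu z&=\max\{z(u-z)-\varepsilon f,\ z(u-\varepsilon f-z)\}\\
&\le\max\{u^2/4-\varepsilon f,\ (u-\varepsilon f)^2/4\}\\
&=u^2/4-\varepsilon f+\tfrac14\varepsilon^2f(f-\tau)_+ .
\end{aligned} \tag{10}$$
For $\tau>1$, the identity
$$\tau^2(f-1)^2-4(\tau-1)f(f-\tau)=\big((\tau-2)f+\tau\big)^2$$
shows that $\mathbb E[F(F-\tau)_+]\le\tau^2\chi^2/(4(\tau-1))$. Also $u^2/4-\varepsilon=\nu+\varepsilon^2\tau^2/16$. Taking expectations in (10) for a pair with nonnegative slack gives
$$\mathbb E[Z]\le1+\frac{\varepsilon^2\tau^2}{16\nu}\Big(1+\frac{\chi^2}{\tau-1}\Big).$$
Letting $\tau\downarrow1+\chi$ proves the bound.

When $\chi=0$, take $\tau=f=1$. Then (10) is an equality at $z=1\pm\varepsilon/4$. Let $Z$ take these two values with mean $1+\varepsilon^2/(8(2-\varepsilon))$, which lies between them. Taking expectations in (10) shows that its slack is zero. ∎

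**Proof of Theorem 3.** If $y^*=\lambda_0$, then $\mathrm{FLAT}=\bar\lambda=\mathrm{OPT}$. Otherwise let $y=y^*$ when the root exists, and let $y=\lambda_0/2$ and $\varepsilon=1$ when it does not. In both cases $y=y_\varepsilon$ and $C(y)\ge R(y)>0$.

By (3) and (8), a feasible mechanism satisfies
$$\mathbb E[r_\varepsilon(\hat Z_m)]\ge\mathbb E[\min(1,\hat Z_m)]-o(1).$$
Lemma 3 and Proposition 1 with $\chi=0$ bound its throughput by $\big(1+\frac{\varepsilon^2}{8(2-\varepsilon)}\big)y$. The throughput is also at most $\bar\lambda$, and the factor increases with $\varepsilon$ up to $9/8$. This proves all the upper bounds.

For tightness, use isolated spikes with $r=r_\varepsilon$ and $F_t\equiv1$. These instances are i.i.d. and satisfy $L(\varepsilon)$, so their break-even elasticity is at most $\varepsilon$. Propositions 1 and 2 show that they approach the factor. ∎

**Proof of Theorem 4.** The lower bound is Proposition 2. For the upper bound, note that $F_t=\theta+(1-\theta)P_t/\mu\ge\theta$. Put $\nu=2\sqrt{1-\theta}$. For $f\ge\theta$ and $z\ge0$,
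$$r_1(z)-f\min(1,z)+\nu z\le\max\Big\{\big(1+\tfrac\nu2\big)^2-\theta,\ \big(1+\tfrac{\nu-\theta}2\big)^2\Big\}.$$
The first entry minus the second is $\theta(2\nu-\theta)/4$. This is nonnegative exactly when $\theta^2\le16(1-\theta)$, that is, when $\theta\le4\sqrt5-8$. The first entry equals $\nu+\nu^2/2$. So every pair with nonnegative slack has $\mathbb E[Z]\le1+\nu/2$, and Theorem 2 completes the proof. ∎

**Proof of Theorem 5.** All derivatives here are right derivatives. In both classes $xg'(x)$ is nonincreasing, so $R'(x)=g(x)+xg'(x)$ is strictly decreasing. Also $g(x)=O(1+|\ln x|)$, so $R$ is continuous at zero. Hence $R$ is strictly concave, and Property 2 holds with $x^\circ$ in place of $\lambda_0/2$. Since $C(x^\circ)\le K\le R(x^\circ)$, the root $y=y^*\ge x^\circ$ exists.

As in Theorem 2, we may assume that the mechanism has throughput $\Lambda>y$. Then $y<\lambda_0$, inequality (9) holds, and $\mathbb E[\hat Z_m]\ge1$ for large $m$.

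Let $\ell(z)=z-1$ for concave demand and $\ell(z)=\ln z$ for log-concave demand. The function $r(z)=z(1-\ell(z))$ is $r_1$ or $r_{\exp}$ respectively, and $r\le1$. Put $d=-yg'(y)$. Since $R'(y)\le0$, we have $d\ge g(y)>0$. For $0<yz\le\lambda_0$, the tangent inequality gives
$$0\le g(yz)\le g(y)-d\,\ell(z)\le d\,(1-\ell(z)).$$
This has three consequences. First, $\ell(z)\le1$, so $\hat Z_m$ lies in the domain of $r$. Second, $R(yz)\le yd\,r(z)\le yd$, so $K\le R(x^\circ)\le yd$. Third,
$$R(y)-R(yz)\ge y\big(d-g(y)\big)(z-1)+yd\big(1-r(z)\big),$$
which also holds at $z=0$.

At $z=\hat Z_m$, the first term on the right has nonnegative mean. Substituting into (9) and dividing by $yd$ gives
$$\mathbb E[r(\hat Z_m)]\ge\mathbb E\big[\hat F_m\min(1,\hat Z_m)\big]-o(1).$$
Lemma 3 and (8) give the upper bound, and Proposition 2 gives the lower bound.

It remains to evaluate the i.i.d. case, where $F\equiv1$. Proposition 1 gives $9/8$ for $r_1$. For $r_{\exp}$, let $\nu=\ln\frac e{e-1}$. Then
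$$r_{\exp}(z)-\min(1,z)+\nu z=\max\{z(\nu-\ln z),\ z(1+\nu-\ln z)-1\}\le\max\{e^{\nu-1},\ e^\nu-1\}=\frac1{e-1}.$$
So nonnegative slack implies $\mathbb E[Z]\le1/((e-1)\nu)$. The displayed inequality is an equality at $z=\frac1{e-1}$ and at $z=\frac e{e-1}$. The number $1/((e-1)\nu)$ lies between these points, and the two-point law with this mean has zero slack. ∎

**Proof of Theorem 6.** Take $P_t\equiv1$, $\lambda(g)=N(1-g)$, $b_0=\eta N/4$, $b_1=0$ and $a=3/4$.

Alternate the rates $N/8$ and $N/2$, and post once after each such pair of arrival periods. In expectation a pair earns $23N/64$ and pays $6N/64$ for delay. It pays at most $17N/64$ for posting. The mechanism is therefore feasible, with throughput $5N/16$.

Now fix a flat rate $Nx$ with $0<x\le1$, and let $A'=\min(A_t,A_{t+1})$. According as both, one or neither of blocks $t+1$ and $t+2$ posts, their total cost is at least $2b_0$, $b_0+aA'$ or $3aA'$. Since $\mathbb E|A'-Nx|\le2\sqrt N$, we have, uniformly in $x$,
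$$\frac{C(Nx)}N\ge\psi(x)-O(N^{-1/2}),\qquad \psi(x)=\min\Big\{\frac\eta4,\ \frac{\eta+3x}8,\ \frac{9x}8\Big\}.$$
Each entry strictly exceeds $x(1-x)$ on $(0,1]$. For the middle entry this holds because $8x^2-5x+1$ has no real root. By compactness, $C(Nx)>R(Nx)$ for all $x\in[1/8,1]$ once $N$ is large.

Also $\psi(1/8)=9/64$, so $C(N/8)>N/8$ for large $N$. As $C(y)/y$ is nonincreasing, $C(Nx)>Nx\ge R(Nx)$ for $0<x\le1/8$. No positive flat rate is feasible. ∎

**Proof of Proposition 2.** We start with flat fees. Under any posting rule,
$$c_{t+1}\ge\min(aA_t,b_0P_{t+1})=N\min(A_t,P_{t+1})\ge N\min(P_{t+1},N)\,\min(1,A_t/N).$$
At the flat rate $N$, $A_t$ is independent of $P_{t+1}$, and $\mathbb E[\min(1,A_t/N)]\ge1-N^{-1/2}$. The mean of $\min(P_{t+1},N)$ is $\mathbb E[\min(F,N)]$ for isolated spikes and $1$ for decaying spikes. In both cases it tends to one. Since $C(N)\le K=N$, we get $C(N)/N\to1$.

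The load condition gives $y^*\ge N$, so
$$r(y^*/N)=C(y^*)/N\ge C(N)/N\to1.$$
The profile $r$ is strictly decreasing on $[1,\bar z]$ with $r(1)=1$. Hence $\mathrm{FLAT}/N=y^*/N\to1$.

*Isolated spikes.* Fix a pair $(F,Z)$ with positive slack. At block $t$, draw $Z_t$ from the conditional law of $Z$ given $F=F_t$, and set $x_t=NZ_t$. At block $t+1$, hold the queue if
$$P_t=0,\qquad P_{t+1}>0,\qquad Z_t<1,$$
and post all of it otherwise.

The queue is emptied whenever the price is zero, so a held queue consists of $A_t$ alone. Given the L1 states and $Z_t$, holding has expected cost $aNZ_t=N^2Z_t\le NP_{t+1}Z_t$. Posting costs at most $NP_{t+1}$, and it occurs only if $P_{t+1}=0$, $Z_t\ge1$ or $P_t>0$. Therefore
$$\mathbb E[c_{t+1}]\le N\,\mathbb E\Big[P_{t+1}\big(\min(1,Z_t)+\mathbf 1_{\{P_t>0\}}\big)\Big]\le N\,\mathbb E[F\min(1,Z)]+1 .$$
The last step uses $\mathbb E[P_{t+1}\mid F_t,Z_t]=F_t$, the independence of $P_{t+1}$ and $P_t$, and $\Pr(P_t>0)\le1/N$.

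Expected revenue per block is $N\,\mathbb E[r(Z)]$. Since the slack is positive, the mechanism is feasible for large $N$, and its throughput is $N\,\mathbb E[Z]$. By Lemma 3, $\mathbb E[Z]$ can be taken arbitrarily close to $\rho(r,\varphi)$.

*Decaying spikes.* Fix $1\le z<1+\sqrt{1-\theta}$, so that $r_1(z)>\theta$. Call block $t$ *open* if $P_t\le1/N$. Use the rate $Nz$ in open blocks and the rate zero in all others, and post the whole queue in every block.

An open block earns $Nr_1(z)$ in expectation, and posting its arrivals has expected cost at most $N\,\mathbb E[P_{t+1}\mid P_t]\le N\theta+1$. Other blocks have no arrivals and create no cost. So the mechanism is feasible for large $N$.

Let $j$ be the least integer with $(1-\theta)^j\le N^{-2}$, so $j=O(\log N)$. Prices never exceed $N$, so a block is open whenever the preceding $j$ values of $\xi$ are zero. This has probability at least $1-j/N$. The throughput is therefore $Nz(1-o(1))$, and letting $z\uparrow1+\sqrt{1-\theta}$ completes the proof. ∎
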